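\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,geometry,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{quest}[thm]{Question}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}[1]{\mathcal{E}_{#1}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\oP}{\overline{P}}

\title{Non-alternating mean payoff games on arbitrary graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Meyerovitch and Young proved that the non-alternating mean payoff game on two irreducible graphs has a Nash equilibrium whose payoff is the limit of the normalized $n$-round payoffs. We show that one irreducible graph suffices. For any two finite graphs without sinks, the equilibrium payoff and the limit both exist, although they may differ, and we give a formula for each. For integer scores both are rational and computable, and the $n$-round payoff differs from its linear part either by $\Theta(n^{1/k})$, for an integer $k\ge2$, or by $O(\log n)$. Every such $k$ occurs. As an application, the covering radius of every nonempty sofic shift is rational and computable.
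\end{abstract}

\maketitle

\section{Introduction}

This note concerns the non-alternating mean payoff games of T.~Meyerovitch and A.~Young \cite{MY1}, a variant of the games of Ehrenfeucht and Mycielski \cite{EM}. The data are two finite directed graphs $G$ and $H$ without sinks, an initial vertex in each, and a real score $P(e,f)$ for every edge $e$ of $G$ and $f$ of $H$. Alice announces a whole walk $(e_j)$ in $G$, and Bob then answers with a walk $(f_j)$ in $H$. If the walks have length $n$, Alice receives $\sum_{j\le n}P(e_j,f_j)$ from Bob, and we write $\V(n)$ for this amount under optimal play. If the walks are infinite, she receives the lower limit of the average score. The motivating case comes from coding theory \cite{EMS}. When Alice may write any word, $H$ presents a constrained system and $P$ counts disagreements, $\V(n)$ is the covering radius of the set of constrained words of length $n$.

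The main theorem of \cite{MY1}, Theorem 3.1 there, assumes that \emph{both} graphs are irreducible. It states that the infinite-round game has a Nash equilibrium along which the average score converges, and that the equilibrium payoff $\V$ equals $\Lambda:=\lim_n\V(n)/n$. For reducible graphs the equality can fail \cite[Example 3.4]{MY1}, and \cite[Question 4.4]{MY1} asks whether the limit exists. In a sequel \cite{MY2}, the same authors prove that $\Lambda$ is rational and computable when both graphs are primitive and the scores are integers, and that $\V(n)-n\Lambda$ is then bounded. Existence of the limit is also known for covering radii \cite[Proposition 7]{EMS}, and when Bob's system has the specification property \cite[Proposition 2.8]{Young}.

We remove the connectivity assumptions. For all $G$, $H$ and $P$, there is a Nash equilibrium with convergent averages, the limit $\Lambda$ exists, and
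\[
n\Lambda-O(\sqrt n)\le \V(n)\le n\Lambda+O(1).
\]
Both $\V$ and $\Lambda$ are given by minimax formulas over the irreducible components of the two graphs. The formulas show that $\V=\Lambda$ as soon as \emph{one} of the graphs is irreducible.

For integer scores we prove more. The numbers $\V$ and $\Lambda$ are rational and computable, which extends Theorems A, B and C of \cite{MY2} from primitive graphs to all graphs. Moreover, the error $n\Lambda-\V(n)$ is either $\Theta(n^{1/k})$ for an integer $k\ge2$, or $O(\log n)$, and one can compute which. Each rate $n^{1/k}$ occurs, and so does $\log n$. For computability it matters that the edges available to Bob do not depend on Alice's move. If they may, the limit is, up to sign, a tropical joint spectral radius, which Daviaud, Guillon and Merlet showed to be uncomputable \cite{DGM}.

The analysis of the error draws on the theory of vector addition systems with states. Zuleger \cite{Zuleger}, following Leroux \cite{Leroux}, proved that in a connected system the longest run from a configuration of size $N$ has length $\Theta(N^k)$ for an integer $k$, or at least exponential length. We need a version in which the run must also \emph{end} in a small configuration and only some transitions count towards its length, and we prove it in full. The hierarchy of subgraphs and the nested loops in that proof are adapted from \cite{Zuleger}, and the geometric iteration from \cite{Leroux,Zuleger}. Pumping counters up and then down is familiar from the reachability problem \cite{Kosaraju}. A related classification, with rational exponents, is known for max-plus automata with nonnegative weights \cite{CDZ}.

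Section \ref{sec:def} sets up the game and reduces it to the components of the graphs. Section \ref{sec:nash} treats real scores and Section \ref{sec:int} treats integer scores. Section \ref{sec:counter} proves the result on counters that Section \ref{sec:int} uses. Section \ref{sec:open} contains examples and open questions.

\section{Defining the game on arbitrary graphs}\label{sec:def}

Graphs are finite and directed, and may have loops and parallel edges. We write $\cE{G}$ for the edge set of $G$, $s(e)$ and $t(e)$ for the source and target of an edge, and $\cW_n(G)$ for the set of walks of length $n$. Throughout, $G$ and $H$ have no sinks, $v_0$ and $u_0$ are their initial vertices, and $P:\cE{G}\times\cE{H}\to\R$. A \emph{word} is any sequence of edges of $G$, and a \emph{factor} is a block of consecutive letters. For sequences $x,y$ of the same finite length put $P(x,y)=\sum_jP(x_j,y_j)$. Then
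\[
\V(n)=\max_x\min_yP(x,y),
\]
where $x$ and $y$ run over the walks of length $n$ from $v_0$ and $u_0$. Clearly $|\V(n+1)-\V(n)|\le\|P\|:=\max|P|$. Unless stated otherwise, implied constants depend only on $G$, $H$ and $P$.

In the infinite-round game, a strategy for Alice is an infinite walk $x$ from $v_0$. A strategy for Bob is a map $\cS$ that assigns to each such $x$ an infinite walk from $u_0$. The payoff is
\[
\oP(x,y)=\liminf_{n\to\infty}\frac1nP(x_{[1,n]},y_{[1,n]}).
\]
A pair $(x^*,\cS^*)$ is a \emph{Nash equilibrium} if
\[
\oP(x,\cS^*(x))\le\oP(x^*,\cS^*(x^*))\le\oP(x^*,y)\qquad\text{for all }x,y .
\]
The payoff of any equilibrium is $\V:=\sup_x\inf_y\oP(x,y)$. In \cite{MY1} strategies also take the initial vertices as input. This makes no difference, since each initial pair can be treated separately.

A \emph{component} of a graph is a maximal irreducible subgraph with at least one edge. We call the game \emph{normalized} if every vertex is reachable from the initial vertex of its graph and every component of $G$ and $H$ is primitive.

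Every game can be normalized. Let $p$ be a common multiple of the periods of all components. Replace each graph by the graph whose edges are its walks of length $p$, score a pair of new edges by the sum of the $p$ old scores, and delete the unreachable vertices. The new components are primitive, and an irreducible graph becomes a primitive one \cite[\S4.5]{LM}. The new $n$-round payoff is $\V(pn)$, the infinite-round payoffs are multiplied by $p$, and integer scores remain integer. So it suffices to prove our results for normalized games, and we assume normalization in the rest of this section.

Let $\cK$ and $\cC$ be the sets of components of $G$ and $H$. They are partially ordered, with $C\le C'$ if $C'$ is reachable from $C$. By primitivity there is a $D$ such that, in either graph, a vertex of a component that is reachable from a vertex $u$ is reachable from $u$ in exactly $D$ steps. For a finite word $x$ put
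\[
W_C(x)=\min_{y\in\cW_{|x|}(C)}P(x,y),\qquad W(x)=(W_C(x))_{C\in\cC}\in\R^{\cC},
\]
and
\[
\Phi(x)=\min\Big\{\sum_{i=1}^rW_{C_i}(x^i)\;:\;x=x^1\cdots x^r,\ C_1<\dots<C_r\Big\}.
\]

\begin{lemma}\label{lem:basic}
The following estimates hold uniformly in the words involved.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $W(xx')=W(x)+W(x')+O(1)$. Hence inserting or deleting a letter changes $W$ and $\Phi$ by $O(1)$.
\item The minimum of $P(x,y)$ over the walks $y$ from $u_0$ is $\Phi(x)+O(1)$.
\item For every infinite word $x$ and $C\in\cC$ there is an infinite walk $y$ from $u_0$ such that $P(x_{[1,n]},y_{[1,n]})=W_C(x_{[1,n]})+O(1)$ for all $n$.
\item For every $K\in\cK$ there is a continuous function $h_K$ on the probability vectors $\theta\in\R^\cC$ such that, uniformly in $\theta$,
\[
\max_{x\in\cW_n(K)}\theta\cdot W(x)=n\,h_K(\theta)+O(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
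(a) Cutting a walk in two gives $W_C(xx')\ge W_C(x)+W_C(x')$. For the other direction, take optimal replies to $x$ and $x'$ and change the first $D$ edges of the second so that it continues the first. If $|x'|<D$, continue the first arbitrarily.

(b) A walk in $H$ visits components in increasing order and has $O(1)$ edges outside them. This gives the lower bound. For the upper bound we may assume that $x$ is long. Take an optimal factorization and merge the factors shorter than $D$ into their neighbors, at a cost of $O(1)$. Changing the first $D$ edges of the optimal reply to each factor produces a walk from $u_0$.

(c) Let $y^N$ be an optimal reply in $C$ to $x_{[1,N]}$. For $n\le N$, its first $n$ edges cost at least $W_C(x_{[1,n]})$ and at most
\[
W_C(x_{[1,N]})-W_C(x_{[n+1,N]})=W_C(x_{[1,n]})+O(1).
\]
Take a limit point of the $y^N$ and change its first $D$ edges.

(d) Call the maximum $a_n$. Two walks in $K$ can be joined by $D$ edges, so (a) gives $|a_{n+n'}-a_n-a_{n'}|\le c$ with $c$ independent of $\theta$. Fekete's lemma, applied to $a_n+c$ and to $c-a_n$, shows that $a_n/n$ has a limit $h_K(\theta)$ and that $|a_n-nh_K(\theta)|\le c$. A uniform limit of continuous functions is continuous.
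\end{proof}

A \emph{chain} is a sequence $\bK=(K_1<\dots<K_m)$ in $\cK$. Let $\V_\bK(n)$ be the maximum of $\Phi(x^1\cdots x^m)$ over all walks $x^i$ in $K_i$, possibly empty, of total length $n$. A walk of length $n$ from $v_0$ turns into such a word, for some chain, after $O(1)$ insertions and deletions, and conversely. So Lemma \ref{lem:basic} gives
\begin{equation}\label{eq:chains}
\V(n)=\max_\bK\V_\bK(n)+O(1),\qquad \V_\bK(n+1)=\V_\bK(n)+O(1).
\end{equation}
Finally, define
\begin{equation}\label{eq:lambda}
\lambda(\bK)=\min_\pi\ \max_{1\le i\le m}h_{K_i}(\pi_i),
\end{equation}
where $\pi$ runs over the probability distributions on sequences $C_1\le\dots\le C_m$ in $\cC$, and $\pi_i$ is the distribution of $C_i$. For a chain with one element this reads $\lambda(K)=\min_\theta h_K(\theta)$.

\section{Nash equilibrium on arbitrary graphs}\label{sec:nash}

The following theorem extends \cite[Theorem 3.1]{MY1}, and its second part answers \cite[Question 4.4]{MY1}.

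\begin{thm}\label{thm:main}
Let $G$ and $H$ be graphs without sinks, with any initial vertices, and let $P:\cE{G}\times\cE{H}\to\R$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The infinite-round game has a Nash equilibrium along which the total score of the first $n$ rounds is $n\V+O(\sqrt n)$. Initial pairs in the same component of $G\times H$ have the same payoff $\V$.
\item The limit $\Lambda=\lim_n\V(n)/n$ exists, and $n\Lambda-O(\sqrt n)\le\V(n)\le n\Lambda+O(1)$.
\item If the game is normalized, then
\[
\V=\max_{K\in\cK}\lambda(K),\qquad\Lambda=\max_{\bK\text{ a chain}}\lambda(\bK).
\]
\item Always $\V\le\Lambda$. If $G$ or $H$ is irreducible, then $\V=\Lambda$.
\end{enumerate}
\end{thm}

\begin{remark}
All strategies here are pure. The distributions in \eqref{eq:lambda} serve only to show that a good reply exists. The term $O(\sqrt n)$ in (ii) cannot be improved, even for primitive $G$, as Example \ref{ex:roots} shows.
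\end{remark}

\begin{lemma}\label{lem:chain}
In a normalized game, every chain satisfies
\[
n\lambda(\bK)-O(\sqrt n)\le\V_\bK(n)\le n\lambda(\bK)+O(1).
\]
Moreover, for each $K\in\cK$ and each $n$, there is a walk of length $n$ in $K$ all of whose factors $x'$ satisfy $W_C(x')\ge|x'|\lambda(K)-O(\sqrt n)$ for all $C\in\cC$.
\end{lemma}

\begin{proof}
Let $x^i$ be walks in $K_i$ of total length $n$. By Lemma \ref{lem:basic}(a), we have $\Phi(x^1\cdots x^m)\le\sum_iW_{C_i}(x^i)+O(1)$ whenever $C_1\le\dots\le C_m$. Averaging over an optimal $\pi$ in \eqref{eq:lambda} gives
\[
\Phi(x^1\cdots x^m)\le\sum_i\pi_i\cdot W(x^i)+O(1)\le n\lambda(\bK)+O(1).
\]

For the lower bound put $L=\lceil\sqrt n\,\rceil$. Consider the matrix whose rows are the pairs $(i,z)$ with $z\in\cW_L(K_i)$, whose columns are the sequences $C_1\le\dots\le C_m$, and whose entries are $W_{C_i}(z)/L$. By Lemma \ref{lem:basic}(d), the matrix game in which the row player maximizes has value $\lambda(\bK)+O(1/L)$. By von Neumann's minimax theorem, there are a probability vector $(\alpha_i)$ and points $r_i$ in the convex hull of $\{W(z)/L:z\in\cW_L(K_i)\}$ such that
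\begin{equation}\label{eq:minimax}
\sum_i\alpha_i\,r_i(C_i)\ge\lambda(\bK)-O(1/L)\qquad\text{whenever }C_1\le\dots\le C_m .
\end{equation}

Choose nonnegative integers $n_i=\alpha_in+O(1)$ with sum $n$. We claim that there is $x^i\in\cW_{n_i}(K_i)$ such that
\begin{equation}\label{eq:uniform}
W(x')=|x'|\,r_i+O(\sqrt n)\qquad\text{for every factor $x'$ of }x^i .
\end{equation}
By Carath\'eodory's theorem, $r_i$ is a convex combination $\sum_l\beta_lW(z_l)/L$ with at most $|\cC|+1$ terms. Form a sequence of blocks, taking as the $q$th block some $z_l$ that has so far been used fewer than $q\beta_l$ times. Among the first $q$ blocks, each $z_l$ then occurs at most $q\beta_l+1$ times. The counts sum to $q$, so it occurs $q\beta_l+O(1)$ times. Join consecutive blocks by $D$ edges and stop at length $n_i$. A factor of the resulting walk consists of $O(n/L)$ blocks and connecting walks, together with $O(L)$ further edges. Lemma \ref{lem:basic}(a) now gives \eqref{eq:uniform}, with error $O(L+n/L)$. For $m=1$, \eqref{eq:minimax} and \eqref{eq:uniform} prove the last assertion of the lemma.

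Take a factorization that attains $\Phi(x^1\cdots x^m)$, and cut it further at the ends of the $x^i$, giving an empty piece to each empty $x^i$. There are $O(1)$ pieces, and the components assigned to them are nondecreasing. Among the components assigned to pieces of $x^i$, let $C_i$ minimize $r_i(\cdot)$. Then $C_1\le\dots\le C_m$, and
\[
\Phi(x^1\cdots x^m)\ge\sum_in_i\,r_i(C_i)-O(\sqrt n)\ge n\lambda(\bK)-O(\sqrt n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Normalize the game. Part (ii) and the formula for $\Lambda$ follow from \eqref{eq:chains} and Lemma \ref{lem:chain}.

Let $K^*$ maximize $\lambda(K)$, and put $\lambda^*=\lambda(K^*)$. As in \cite{MY1}, Alice plays longer and longer blocks. Her walk $x^*$ goes to $K^*$ and then runs through the walks of lengths $4,4^2,4^3,\dots$ given by the last assertion of Lemma \ref{lem:chain}, with $D$ connecting edges between consecutive ones. The errors form a geometric series, so each factor $x'$ of $x^*_{[1,n]}$ satisfies
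\begin{equation}\label{eq:alice}
W_C(x')\ge|x'|\lambda^*-O(\sqrt n)\qquad\text{for all }C\in\cC .
\end{equation}
Hence $\Phi(x^*_{[1,n]})\ge n\lambda^*-O(\sqrt n)$. By Lemma \ref{lem:basic}(b), $\oP(x^*,y)\ge\lambda^*$ for all $y$.

To define Bob's strategy, fix a minimizer $\theta_K$ of each $h_K$. An infinite walk $x$ eventually stays in some component $K$, so
\begin{equation}\label{eq:bob}
\theta_K\cdot W(x_{[1,n]})\le n\lambda(K)+c_x\le n\lambda^*+c_x
\end{equation}
for a constant $c_x$ depending on $x$. Thus some $C$ with $\theta_K(C)>0$ satisfies $W_C(x_{[1,n]})\le n\lambda^*+c_x$ for infinitely many $n$. Let $\cS^*(x)$ be the walk that Lemma \ref{lem:basic}(c) gives for such a $C$. Then $\oP(x,\cS^*(x))\le\lambda^*$ for every $x$. Therefore $(x^*,\cS^*)$ is a Nash equilibrium and $\V=\lambda^*$, which completes (iii). For $x=x^*$, the bounds \eqref{eq:alice} and \eqref{eq:bob} force $W_C(x^*_{[1,n]})=n\lambda^*+O(\sqrt n)$ for every $C$ with $\theta_{K^*}(C)>0$. This is the estimate in (i).

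The inequality in (iv) follows from (iii). If $G$ is irreducible, there is only one chain. If $H$ is irreducible, then $|\cC|=1$, so $\lambda(\bK)=\max_i\lambda(K_i)$. In both cases $\V=\Lambda$.

For the last assertion of (i), return to the original graphs. Let $(v,u)$ and $(v',u')$ lie in one component of $G\times H$. Choose a walk of length $\ell$ from the first pair to the second, and one of length $\ell'$ back, with $p\mid\ell+\ell'$. Say that a walk $x$ from $v$ \emph{matches} a walk $x'$ from $v'$ if $x_{j+\ell}=x'_j$ for all large $j$. Every $x'$ clearly has a match. Conversely, given $x$, the vertex $t(x_T)$ is reachable from $v'$ in $T+\ell'\equiv T-\ell\pmod p$ steps. For large $T$ this vertex lies in a component, whose period divides $p$. It is therefore reachable from $v'$ in any sufficiently large number of steps congruent to $T-\ell$, with a threshold independent of $T$. So for large $T$ it is reachable in exactly $T-\ell$ steps, and $x$ has a match. The same holds in $H$. Matching pairs of walks have equal payoffs, so the two values of $\sup_x\inf_y\oP(x,y)$ agree.
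\end{proof}

For normalized games we can say exactly which graphs force $\V=\Lambda$. The score function below generalizes \cite[Example 3.4]{MY1}.

\begin{prop}
Suppose that all vertices of $G$ and $H$ are reachable from the initial ones, and that all components are primitive. Then $\V=\Lambda$ for every score function if and only if $H$ has a single component or no component of $G$ is reachable from another.
\end{prop}

\begin{proof}
Sufficiency follows from Theorem \ref{thm:main}(iii). Suppose instead that $K<K'$ in $\cK$ and $|\cC|\ge2$. Let $C$ be maximal in $\cC$, so that no walk leaves $C$. Put $P(e,f)=-1$ if the statements $e\in\cE{K}$ and $f\in\cE{C}$ are both true or both false, and $P(e,f)=1$ otherwise.

In the infinite-round game Bob settles in $C$ if Alice settles in $K$, and in another component otherwise. So $\V=-1$. In the $n$-round game, let Alice spend the first half of her time in $K$ and the second half in $K'$, up to $O(1)$ rounds. If Bob stays outside $C$ for exactly $T$ rounds, he pays $2\min(T,n-T)+O(1)$. So $\Lambda\ge0$.
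\end{proof}

\section{Rationality and the error term for integer scores}\label{sec:int}

With integer scores, Theorem \ref{thm:main} can be made effective and its error term can be classified.

\begin{thm}\label{thm:int}
Let $G$ and $H$ be graphs without sinks, with any initial vertices, and let $P:\cE{G}\times\cE{H}\to\Z$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The numbers $\V$ and $\Lambda$ are rational and can be computed from the data.
\item Either $n\Lambda-\V(n)=\Theta(n^{1/k})$ for an integer $k\ge2$, or $|n\Lambda-\V(n)|=O(\log n)$. There is an algorithm that decides which case holds and finds $k$ in the first case.
\end{enumerate}
\end{thm}

The first step is to compute $W$ with a finite graph. It uses the fact that normalized tropical products take finitely many values in the primitive case, which also underlies \cite[Theorem C]{MY2} and the finite-entry case of \cite{DGM}.

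\begin{lemma}\label{lem:lift}
Suppose that the game is normalized and $P$ is integer-valued. For each $K\in\cK$ one can construct an irreducible graph $\hat K$, a graph homomorphism $\hat K\to K$ and weights $\omega:\cE{\hat K}\to\Z^\cC$ with the following properties. Every walk in $K$ is the image of a walk in $\hat K$. Every walk $\hat x$ with image $x$ has total weight $\omega(\hat x)=W(x)+O(1)$.
\end{lemma}

\begin{proof}
For $C\in\cC$, an integer function $\varphi$ on the vertices of $C$, and $e\in\cE{G}$, put
\[
(T_e\varphi)(u)=\min\{\varphi(s(f))+P(e,f):f\in\cE{C},\ t(f)=u\}.
\]
Let $T_x$ be the result of applying these maps successively along a word $x$. It is monotone and commutes with adding constants, and $\min T_x0=W_C(x)$. Rerouting the last $D$ edges of an optimal reply shows that $\max T_x0-\min T_x0\le2D\|P\|$. For $|x|<D$ this bound is trivial.

Consider pairs $(v,(\varphi_C)_{C\in\cC})$, where $v$ is a vertex of $K$ and $\min\varphi_C=0$ for each $C$. For each edge $e$ of $K$ leaving $v$, draw an edge with weights $\omega_C=\min T_e\varphi_C$ from this pair to $(t(e),(T_e\varphi_C-\omega_C)_C)$. Keep only the pairs reachable from one fixed pair $(v,0)$. These satisfy $0\le\varphi_C\le2D\|P\|$, so there are finitely many. A walk over $x$ starting from $(v,(\varphi_C)_C)$ has total weights $\min T_x\varphi_C=W_C(x)+O(1)$.

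Let $\hat K$ be a component of this graph that no edge leaves. Each edge of $K$ lifts at every vertex of $\hat K$ above its source. Since $K$ is irreducible, $\hat K$ has a vertex above every vertex of $K$, and so every walk lifts.
\end{proof}

The second step concerns counters. A \emph{counter system} consists of an irreducible graph with edge set $E$, an \emph{effect} $w:E\to\Z^d$, a \emph{duration} $\tau:E\to\{0,1\}$ that is not identically zero, and a finite set $J$ of integer linear forms on $\Z^d$, called \emph{guards}. Write $w_j=j\circ w$ for $j\in J$, and extend $w$ and $\tau$ additively to walks. A walk $\rho$ is \emph{$N$-admissible} if
\[
\|w(\rho)\|_\infty\le N,\qquad w_j(\rho')\ge-N\quad\text{for all $j\in J$ and all prefixes $\rho'$ of $\rho$}.
\]
Let $b(n)$ be the least integer $N\ge1$ for which some $N$-admissible walk $\rho$ has $|\tau(\rho)-n|\le N$. The next result is proved in Section \ref{sec:counter}.

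\begin{prop}\label{prop:counter}
In every counter system, either $b(n)=\Theta(n^{1/k})$ for an integer $k\ge1$, or $b(n)=O(\log n)$. One can compute which case holds, and $k$ in the first case.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:int}]
Normalize the game. Decomposing walks into simple cycles and using Lemma \ref{lem:lift}, we get $h_K(\theta)=\max_\gamma\theta\cdot\omega(\gamma)/|\gamma|$, where $\gamma$ runs over the simple cycles of $\hat K$. So \eqref{eq:lambda} is an explicit linear program with rational coefficients, and (i) follows from Theorem \ref{thm:main}(iii).

For (ii), replace $P$ by $q(P-\Lambda)$, where $q$ is the denominator of $\Lambda$. Then $\Lambda=0$, and Lemma \ref{lem:chain} gives $\V_\bK(n)\le O(1)$ for every chain. For each chain $\bK=(K_1<\dots<K_m)$ we will construct a counter system such that
\begin{equation}\label{eq:reduction}
b(n)=\Theta(B_\bK(n)),\qquad\text{where }B_\bK(n):=\max(1,-\V_\bK(n)).
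\end{equation}
By \eqref{eq:chains} we have $-\V(n)=\min_\bK B_\bK(n)+O(1)$. So Proposition \ref{prop:counter} implies (ii): the error is $O(\log n)$ if this holds for some chain, and is otherwise $\Theta(n^{1/k})$ for the largest $k$ that occurs. Theorem \ref{thm:main}(ii) excludes $k=1$.

\emph{The construction.} Let $\hat x^i$ be walks in $\hat K_i$ with images $x^i$, and write $\hat x^1\cdots\hat x^m=\hat e_1\cdots\hat e_n$. By Lemmas \ref{lem:basic}(a) and \ref{lem:lift},
\begin{equation}\label{eq:psi}
\Phi(x^1\cdots x^m)=\min_{C(1)\le\dots\le C(n)}\ \sum_{l=1}^n\omega_{C(l)}(\hat e_l)+O(1).
\end{equation}
Let $Q=\{z\in\Z^\cC:z_C\ge z_{C'}\text{ whenever }C<C'\}$, and let $\one$ be the vector of ones. The set $Q$ is closed under addition. Call $-\one$ and the $\{0,1\}$-valued elements of $Q$ \emph{generators}. Slicing into level sets shows that every element of $Q$ is a sum of generators.

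The vertices of the counter system are the tuples consisting of one vertex from each $\hat K_i$. Its effects act on $m$ \emph{registers} $\xi^1,\dots,\xi^m\in\Z^\cC$, and its guards are the forms $\xi^i_C-\xi^i_{C'}$ with $C<C'$. There are three kinds of edges at each vertex.
\begin{itemize}
\item A \emph{move} advances the $i$th vertex along an edge $\hat e$ of $\hat K_i$ and adds $\omega(\hat e)$ to $\xi^i$.
\item A \emph{decrement} is a loop that subtracts $1$ from one coordinate of one register.
\item A \emph{transfer} is a loop that subtracts a generator from $\xi^i$ and adds it to $\xi^{i+1}$, for some $i<m$.
\end{itemize}
Moves have duration $1$, and the other edges have duration $0$. The graph is irreducible because each $\hat K_i$ is.

\emph{From plays to admissible walks.} Lift walks that attain $\V_\bK(n)$. Put $z(0)=0$ and
\[
z(t)_C=\min_{C(1)\le\dots\le C(t)\le C}\ \sum_{l=1}^t\omega_{C(l)}(\hat e_l).
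\]
Then $z(t)\in Q$, and $z(t-1)_C-O(1)\le z(t)_C\le z(t-1)_C+\omega_C(\hat e_t)$. So a register passes from $z(t-1)$ to $z(t)$ by the move $\hat e_t$ followed by $O(1)$ decrements. Do this in register $i$ along $\hat x^i$. At the end of $\hat x^i$, if $i<m$, transfer the contents to register $i+1$ one generator at a time. Both registers stay in $Q$ during the transfers.

At the end, register $m$ holds $z(n)$ and the others hold $0$. By \eqref{eq:psi}, the least coordinate $a$ of $z(n)$ is $\V_\bK(n)+O(1)$, so $|a|=O(B_\bK(n))$. Decrement the register to $a\one$, passing through the coordinatewise minima $\min(z(n),a'\one)\in Q$ for decreasing integers $a'\ge a$. All guards remain at least $-O(1)$ throughout, and the duration is $n$. Hence $b(n)=O(B_\bK(n))$.

\emph{From admissible walks to plays.} Take an $N$-admissible walk of duration $n'$, where $|n'-n|\le N$. Its moves in $\hat K_i$ form a walk $\hat x^i$. Let $A_i$ be the total effect of moves and decrements on register $i$. Let $F_i\in Q$ be the total transferred from register $i$ to register $i+1$, with $F_0=F_m=0$. Admissibility gives $A_i+F_{i-1}-F_i=O(N)$, and hence
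\[
A_1+\dots+A_i=F_i+O(N).
\]
List the effects of the moves and decrements on register $1$ in order, then those on register $2$, and so on. The sum of the list is $O(N)$. Let $\zeta$ be a partial sum that ends at a step on register $i$. Let $\xi^i$ be the contents of that register just after this step in the original walk, and let $F'_{i-1},F'_i$ be the amounts transferred by then. We have
\[
\zeta=\xi^i+(F_{i-1}-F'_{i-1})+F'_i+O(N).
\]
The two middle terms are sums of generators, so $\zeta_C-\zeta_{C'}\ge-O(N)$ whenever $C<C'$.

Now let $C(1)\le\dots\le C(n')$ take the values $C_1<\dots<C_r$. Cut the list where the value changes, and let $0=\zeta^0,\zeta^1,\dots,\zeta^r$ be the corresponding partial sums, $\zeta^r$ being the sum of the whole list. Decrements have nonpositive effect, so
\[
\sum_l\omega_{C(l)}(\hat e_l)\ge\sum_{i=1}^r(\zeta^i-\zeta^{i-1})_{C_i}
=\zeta^r_{C_r}+\sum_{i<r}\big(\zeta^i_{C_i}-\zeta^i_{C_{i+1}}\big)\ge-O(N).
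\]
By \eqref{eq:psi}, $\V_\bK(n')\ge-O(N)$, and by \eqref{eq:chains}, $\V_\bK(n)\ge-O(N)$. This proves \eqref{eq:reduction}.
\end{proof}

For a shift space $X\subseteq\Sigma^\Z$, let $R_n(X)$ be the largest Hamming distance from a word in $\Sigma^n$ to the set of words of length $n$ in $X$. The covering radius of $X$ is $R(X)=\lim_nR_n(X)/n$.

\begin{cor}
The covering radius of every nonempty sofic shift $X$ is rational and can be computed from a labeled graph presenting $X$. The difference $nR(X)-R_n(X)$ is $\Theta(n^{1/k})$ for an integer $k\ge2$, or $O(\log n)$.
\end{cor}

\begin{proof}
We use the game of \cite{MY1,MY2}. Let $G$ have one vertex, with a loop for each symbol. To get $H$, delete from the presentation the vertices that lie on no bi-infinite walk. Then add a vertex $u_0$ and, for each remaining edge, an edge from $u_0$ with the same label and target. Let $P$ be $0$ when the symbols agree and $1$ otherwise. Then $\V(n)=R_n(X)$, and Theorem \ref{thm:int} applies.
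\end{proof}

\section{Long walks in counter systems}\label{sec:counter}

We now prove Proposition \ref{prop:counter}. In this section implied constants may depend on the counter system and on $k$, but not on $N$ or $n$. The empty walk, and the joining of two walks by a bounded path, show that
\begin{equation}\label{eq:subadd}
b(n)\le\max(1,n),\qquad b(n+n')\le b(n)+b(n')+O(1).
\end{equation}

Extend $w$ and $\tau$ linearly to $\R^E$. A \emph{circulation} is a vector $g\in\R^E_{\ge0}$ whose inflow equals its outflow at every vertex. Its support is the vertex-disjoint union of its components, which we regard as sets of edges. We write $g|S$ for $g$ multiplied by the indicator of $S\subseteq E$. If $g$ is integral and $S$ is a component of its support, then $g|S$ has an \emph{Euler circuit}, that is, a closed walk in $S$ that uses each $e\in S$ exactly $g(e)$ times.

We define sets $E=E_1\supseteq E_2\supseteq\cdots$ and $J=J_1\supseteq J_2\supseteq\cdots$. Informally, $E_k$ consists of the edges that an $N$-admissible walk can use on the order of $N^k$ times, and $J_k$ consists of the guards that can reach that size. For $k\ge2$, let $Y_k$ be the cone of pairs $(g,g')$ of circulations such that:
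\begin{enumerate}[label=(Y\arabic*)]
\item $g$ and $g'$ vanish outside $E_{k-1}$;
\item $w(g)+w(g')=0$, $w_j(g)\ge0$ for $j\in J$, and $w_j(g)=0$ for $j\in J\setminus J_{k-1}$;
\item $w_j(g|S)=w_j(g'|S)=0$ whenever $2\le m\le k-1$, $S$ is a component of $E_m$, and $j\in J\setminus J_{k-m+1}$.
\end{enumerate}
Let $E_k$ be the union of the supports of $g+g'$ over $Y_k$. Let $J_k$ be the set of $j\in J$ such that $w_j(g)>0$ for some $(g,g')\in Y_k$. Both sets can be found by linear programming.

The cone $Y_k$ is rational and polyhedral, and with $(g,g')$ it contains $(g+g',g+g')$. So we can fix an integral pair $(g_k,g_k')\in Y_k$ such that both circulations have support $E_k$, and
\begin{equation}\label{eq:gk}
w_j(g_k)\ge1\quad(j\in J_k),\qquad w_j(g_k)=0\quad(j\in J\setminus J_k).
\end{equation}
Put $\mu_k=g_k+g_k'$ for $k\ge2$, so that $w(\mu_k)=0$. Let $\mu_1$ be any integral circulation with support $E$.

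\begin{lemma}\label{lem:upper}
Let $k\ge1$. An $N$-admissible walk uses edges outside $E_k$ only $O(N^{k-1})$ times, and each of its prefixes $\rho'$ satisfies $|w_j(\rho')|=O(N^{k-1})$ for $j\in J\setminus J_k$.
\end{lemma}

\begin{proof}
We use Hoffman's error bound \cite{Hoffman}: for each real matrix $A$ there is a constant $c$ such that every vector $z$ lies within distance $c\|(Az)^+\|$ of the cone $\{z':Az'\le0\}$.

For $k=1$ there is nothing to prove. Let $k\ge2$, and assume the lemma for all smaller indices. Split an $N$-admissible walk as $\rho'\rho''$, and let $g$ and $g'$ count the edges of $\rho'$ and $\rho''$. We check that $(g,g')$ satisfies the linear conditions defining $Y_k$ up to $O(N^{k-1})$. Both vectors are nonnegative and conserve flow up to $1$. For (Y1) and (Y2), use admissibility and the case $k-1$.

For (Y3), note that a walk can leave $S$ only by an edge outside $E_m$. By the case $m$, the edges of $\rho'$ or $\rho''$ that lie in $S$ therefore form $O(N^{m-1})$ subwalks. On each subwalk, $w_j$ is the difference of its values on two prefixes, and so is $O(N^{k-m})$ by the case $k-m+1$. The total is $O(N^{k-1})$.

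Thus $(g,g')$ is within $O(N^{k-1})$ of a point of $Y_k$. Both circulations of that point vanish outside $E_k$, and $w_j$ vanishes on the first for $j\notin J_k$.
\end{proof}

\begin{lemma}\label{lem:lower}
If $\tau$ is not identically zero on $E_k$, then $b(n)=O(n^{1/k})$.
\end{lemma}

\begin{proof}
By \eqref{eq:subadd} we may assume $k\ge2$. Fix a base vertex in every component of every $E_m$, and let $N\ge1$. For each $2\le l\le k$ we build a closed walk $U_l$ that raises the guards in $J_l$ by about $N^l$, and a closed walk $U_l'$ that lowers them again.

Put $\nu_i=\mu_i$ for $i<l$, and $\nu_l=g_l$. For $m=l,l-1,\dots,1$ and each component $S$ of $E_m$, define a closed walk $\sigma_m(S)$ at the base vertex of $S$ as follows. Take an Euler circuit of $\nu_m|S$. If $m<l$, then for each component $S'\subseteq S$ of $E_{m+1}$, insert $\sigma_{m+1}(S')^N$ at one visit to the base vertex of $S'$. The vector of edge counts of $\sigma_m(S)$ is
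\begin{equation}\label{eq:counts}
\sum_{i=m}^lN^{i-m}\,\nu_i|S .
\end{equation}
Let $U_l=\sigma_1(E)^N$, and define $U_l'$ in the same way with $\nu_l=g_l'$. Then
\begin{equation}\label{eq:effects}
w(U_l)=Nw(\mu_1)+N^lw(g_l),\qquad w(U'_l)=Nw(\mu_1)-N^lw(g_l).
\end{equation}

For $j\in J$, let $a=a(j,l)$ be the largest index $a\le l-1$ with $j\in J_a$. We claim that there is an integer $c\ge1$, independent of $N$, $j$ and $l\le k$, such that all prefixes $\rho$ of $U_l$ and $\rho'$ of $U_l'$ satisfy
\begin{equation}\label{eq:dips}
w_j(\rho)\ge-cN^a,\qquad N^lw_j(g_l)+w_j(\rho')\ge-cN^a .
\end{equation}

Suppose first that $j\in J_l$, so that $a=l-1$. A prefix consists of $r\le N$ copies of $\sigma_1(E)$ and $O(N^{l-1})$ further edges. Its value under $w_j$ is $\pm rN^{l-1}w_j(g_l)+O(N^{l-1})$, with the plus sign for $U_l$ and the minus sign for $U_l'$. This gives \eqref{eq:dips}.

Suppose next that $j\notin J_l$, so that $j\notin J_{a+1}$. Then $w_j(\nu_i|S)=0$ whenever $S$ is a component of $E_m$ and $m+a\le i\le l$. For $m\ge2$ this is (Y3) for the cone $Y_i$, since $J_{i-m+1}\subseteq J_{a+1}$. For $m=1$ it follows from $w(\mu_i)=0$ and \eqref{eq:gk}. So \eqref{eq:counts} gives $w_j(\sigma_m(S))=O(N^{a-1})$ for all $m$ and $S$. A prefix of $U_l$ or $U_l'$ is a concatenation of $O(N)$ walks of the form $\sigma_m(S)$ and $O(1)$ single edges. Its value under $w_j$ is therefore $O(N^a)$, and the claim is proved.

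Now consider the walk
\[
\rho_N=U_2^{\,c}\,U_3^{\,c}\cdots U_k^{\,c}\,(U_k')^c\cdots(U_3')^c\,(U_2')^c .
\]
By \eqref{eq:effects} its total effect is $O(N)$. By \eqref{eq:gk}, \eqref{eq:effects} and \eqref{eq:dips}, on a prefix that ends inside a copy of $U_l$ or $U_l'$ the value of $w_j$ is at least
\[
c\sum_{i=2}^{l-1}N^iw_j(g_i)-cN^a-O(N).
\]
All terms of the sum are nonnegative, and if $a\ge2$ the term $i=a$ is at least $N^a$. So in every case the expression is at least $-O(N)$, and $\rho_N$ is $O(N)$-admissible.

The duration $\ell(N)=\tau(\rho_N)$ is a polynomial in $N$ with nonnegative coefficients. It has degree $k$, because $\tau(\mu_k)>0$. Given $n\ge\ell(1)$, take the largest $N$ with $\ell(N)\le n$. Then $n<\ell(N+1)\le2^k\ell(N)$, and \eqref{eq:subadd} gives
\[
b(n)\le O(n^{1/k})+b(n-\ell(N)),\qquad n-\ell(N)\le(1-2^{-k})n .
\]
Iterating and summing the geometric series finishes the proof.
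\end{proof}

\begin{lemma}\label{lem:log}
Suppose that $E_m=E_{2m}$ and $J_m=J_{2m}$ for some $m\ge2$, and that $\tau$ is not identically zero on $E_m$. Then $b(n)=O(\log n)$.
\end{lemma}

\begin{proof}
Put $g=g_{2m}$ and $g'=g'_{2m}$. Both have support $E_m$, and $w_j(g)\ge1$ for $j\in J_m$. Since $J_{m+1}=J_m$, condition (Y3) gives $w_j(g|S)=w_j(g'|S)=0$ for all $j\in J\setminus J_m$ and all components $S$ of $E_m$.

Fix an Euler circuit of $\mu_1$. Let $U(r)$ be obtained from it by inserting, for each $S$, the $r$th power of an Euler circuit of $g|S$. Define $U'(r)$ likewise from $g'$. Their effects are $w(\mu_1)\pm rw(g)$. On their prefixes, $w_j$ is $O(1)$ for $j\notin J_m$, and is at least $-c(r+1)$ for $j\in J_m$, where $c\ge1$ is a constant.

For large $n$, let $R=\lfloor n/\tau(g+g')\rfloor$. Starting from $R_0=0$, put
\[
r_i=\min\big(R-R_{i-1},\,1+\lfloor R_{i-1}/c\rfloor\big),\qquad R_i=R_{i-1}+r_i .
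\]
The $R_i$ grow geometrically until they reach $R$, so $R_q=R$ for some $q=O(\log n)$. The walk
\[
U(r_1)\cdots U(r_q)\,U'(r_q)\cdots U'(r_1)
\]
has total effect $O(q)$ and duration $n+O(q)$. Consider a prefix that ends inside $U(r_i)$ or $U'(r_i)$. For $j\notin J_m$, its value under $w_j$ is $O(q)$. For $j\in J_m$, this value is at least $R_{i-1}-c(r_i+1)-O(q)\ge-O(q)$. So the walk is $O(q)$-admissible.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Compute the sets $E_k$ and $J_k$ one after another. Suppose that we reach a first $k$ such that $\tau$ vanishes on $E_{k+1}$. By Lemma \ref{lem:upper}, $N$-admissible walks have duration $O(N^k)$, so $n=O(b(n)^k)$. With Lemma \ref{lem:lower} this gives $b(n)=\Theta(n^{1/k})$. If there is no such $k$, then we eventually reach an $m$ as in Lemma \ref{lem:log}, because decreasing sequences of finite sets stabilize. In that case $b(n)=O(\log n)$.
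\end{proof}

\section{Examples and open questions}\label{sec:open}

We first realize the rates in Theorem \ref{thm:int}. Given a graph $G$ and a map $w:\cE{G}\to\Z^d$, let $H$ have the vertices $u_0,1,\dots,d,*$ and the edges
\[
u_0\to j,\qquad j\to j,\qquad j\to*\qquad(1\le j\le d),\qquad u_0\to*,\qquad *\to* .
\]
Let $P(e,f)$ be the $j$th coordinate of $w(e)$ if $t(f)=j$, and $0$ if $t(f)=*$. In effect, Bob chooses a coordinate and a time to stop. So $-\V(n)$ is the least $B\ge0$ such that some walk of length $n$ from $v_0$ keeps all coordinates of all partial sums of $w$ at least $-B$.

In the next two examples, which are standard counter programs, $G$ is a complete graph with one loop at each vertex, and so is primitive. One coordinate of $w$ is $-1$ on the non-loop edges and $0$ on the loops. The other coordinates vanish on the non-loop edges. Thus a walk that respects the bound $B$ has at most $B$ non-loop edges, and at most $B+1$ runs of loops.

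\begin{example}\label{ex:roots}
For every $k\ge2$ there is a game with $\V(n)=-\Theta(n^{1/k})$. Take loops $a_i,a_i'$ for $1\le i<k$, and further coordinates $p_i,q_i$ for $1\le i\le k$. The loop $a_i$ adds $(-1,1)$ to $(p_i,q_i)$, the loop $a_i'$ adds $(1,-1)$, and both add $1$ to $p_{i+1}$.

Consider a walk that respects a bound $B\ge1$. Let $N_i$ be the number of its loops of index $i$, and put $N_0=0$. At all times $p_i+q_i\le N_{i-1}$, so a run of index $i$ has length at most $N_{i-1}+2B$. Hence $N_i\le(B+1)(N_{i-1}+2B)$, and the walk has length $O(B^k)$.

Conversely, play $\big(a_i^{B^i}(a_i')^{B^i}\big)^B$ for $i=1,\dots,k-1$ in turn, changing vertex when necessary. This uses $O(B)$ non-loop edges. We have $p_1\ge-B$ throughout, and each stage $i\ge2$ starts with $p_i=2B^i$. So the walk and its prefixes respect a bound $O(B)$, and its length is at least $B^k$.
\end{example}

\begin{example}
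There is a game with $\V(n)=-\Theta(\log n)$. Take two loops, with effects $(-1,2)$ and $(2,-1)$ on two further coordinates $(p,q)$. Then $p+q$ is the number $M$ of loops played so far. Under the bound $B$, the next run has length at most $M+2B$, so $M+2B$ at most doubles in each run. The walk therefore has length $2^{O(B)}$. Conversely, alternating runs of lengths $1,2,4,\dots,2^B$ keep $p,q\ge-1$.
\end{example}

The last example shows that real scores can behave differently from integer ones. For primitive graphs and integer scores, there is an equilibrium whose walks are eventually periodic \cite[Corollary 5.4]{MY2}. For real scores, adding expensive return edges to \cite[Example 4.7]{MY1} gives a negative answer to \cite[Question 4.6]{MY1}.

\begin{example}
Let $G$ have one vertex and two loops, with weights $\kappa=1$ and $\kappa=-\sqrt2$. Let $H$ be the complete graph with loops on two vertices. Put $P(e,f)=\kappa(e)$ on one loop of $H$, $P(e,f)=-\kappa(e)$ on the other, and $P(e,f)=3$ on the two remaining edges. Both graphs are primitive.

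Alice can keep the partial sums of $\kappa$ in $(-\sqrt2,1]$, by playing the first loop exactly when the current sum is nonpositive. Each run of loops then gains Bob less than $3$, and each change of vertex costs him $3$. So $\V\ge0$. Along an eventually periodic walk, however, the mean of $\kappa$ is nonzero, and Bob makes the payoff negative by settling on one loop. Hence Alice's walk is not eventually periodic in any Nash equilibrium.
\end{example}

Theorem \ref{thm:int} does not subdivide the case $O(\log n)$, which includes bounded errors, and its proof needs integer scores. We have also made no attempt to make the algorithms efficient.

\begin{quest}
Which orders of growth can $n\Lambda-\V(n)$ have for real scores?
\end{quest}

\begin{quest}
Which exponents $1/k$ occur for the covering radii of binary shifts of finite type?
\end{quest}

\end{document}
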